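\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,dsfont,cite,enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\Ex}{\mathds{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\nx}{\mathrm{next}}

\title{\LARGE \bf
Least Conservative Safe Policies for Markov Decision Processes with Stochastic Stopping Time: Undecidability and Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-based safe learning algorithm keeps a confidence set of transition kernels and applies a policy that is safe for all of them. This policy usually comes from a tightened linear program, at some loss of reward. We determine how much of the loss can be avoided. For interval confidence sets and a single $p$-safety constraint, we prove that it is undecidable whether a safe policy attains a given reward. With a bounded stopping time, the question is EXP-complete. Both results hold for arbitrarily narrow intervals, and for nominal, worst-case and best-case reward. We then give a polynomial-time algorithm that, given a safe baseline, returns an exactly safe policy whose nominal or worst-case reward is within $O(\epsilon^2)$ of the optimum, where $\epsilon$ is the radius of the confidence set. The best stationary policy can lose $\Omega(\epsilon)$. Unless $\mathrm{P}=\mathrm{NP}$, the optimum cannot be approximated to a better order than $\epsilon^2$. For best-case reward, the optimal order is $\epsilon$.
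\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent in a safety-critical system has to act safely before it knows the dynamics. Its data determine a confidence set of transition kernels, typically with one interval for each transition probability. The true kernel is a fixed but unknown member of this set. The agent can therefore certify a policy by showing that it is safe for every member, and it would like to apply the best policy that can be certified in this way.

Mazumdar, Wisniewski and Bujorianu \cite{source} study safe learning for a Markov decision process (MDP) that stops on reaching a target set or a forbidden set. The probability of the second event must be at most $p$. Their algorithm solves a linear program (LP) in which the risk is inflated by a multiple of the confidence radius. This test is sufficient for safety, but it also rejects safe policies. We ask whether an exact method can replace it and, if not, how close an efficient method can come.

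\par \textit{Related literature:} With a known kernel, an LP gives an optimal safe policy \cite{altman,wb}. With an unknown kernel, tightening the constraint is the standard way to remain safe in every episode \cite{liu,dope,yu}. These works bound the regret. They do not compare their policy with the best one that the confidence set can certify.

Without a constraint, interval uncertainty is handled exactly by robust dynamic programming. It then makes no difference whether the kernel is fixed or is chosen anew at every step \cite{iyengar,nilim}. The reason is rectangularity: the rows of the kernel vary independently. Coupling the rows makes planning NP-hard \cite{mannor,wkr}. The closest earlier result, \cite{suilen}, shows that coupling makes it undecidable for history-dependent policies, while the rectangular problem is in P.

With a constraint, there are algorithms that optimize over stationary policies \cite{russel,kitamura}. If an adversary may change the kernel along the trajectory, the problem with worst-case reward is a stopping game with two objectives. Such games can be approximated \cite{chen} and are decidable \cite{bf}. The case that arises in learning has a rectangular set, a fixed kernel and one constraint. To our knowledge, neither its decidability nor its approximability over general policies was known.

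\par \textit{Contributions:} We settle both questions for three criteria, in which the reward is evaluated at the estimated kernel (nominal), the worst kernel (pessimistic) or the best kernel (optimistic). Let $\epsilon$ be the radius of the confidence set.
\begin{itemize}
\item We show that one safety constraint lets an interval MDP simulate coupled uncertainty. It follows that exact design is undecidable under all three criteria (Theorem \ref{thm_undec}).
\item With a bounded stopping time, as assumed in \cite{source}, exact design is EXP-complete (Theorem \ref{thm_exp}). It therefore has no polynomial-time algorithm, unconditionally.
\item We give a polynomial-time algorithm that is exactly safe and loses $O(\epsilon^2)$ under the nominal and pessimistic criteria (Theorem \ref{thm_alg}). Restricting to stationary policies, or passing to the game, can lose $\Omega(\epsilon)$.
\item We show that it is NP-hard to approximate the optimum within a small multiple of $\epsilon^2$. Under the optimistic criterion, the matching upper and lower bounds have order $\epsilon$ (Theorems \ref{thm_alg} and \ref{thm_hard}).
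\end{itemize}

Section \ref{sec_problem} states the problem. Section \ref{sec_main} contains the results and their proofs. Section \ref{sec_example} compares the different approaches on a small MDP, and Section \ref{sec_concl} lists the remaining questions.

\section{Background and Problem Formulation} \label{sec_problem}
The finite state-space $\mathcal{X}$ is the disjoint union of a taboo set $H$, a forbidden set $U$ and a target set $E$. A state $x\in H$ has a finite action set $\mathcal{A}(x)$ and rewards $r(x,a)\geq 0$. The process starts at $\bar{x}\in H$ and stops at the hitting time $\tau$ of $U\cup E$. A \textit{policy} $\pi$ maps each finite history to a distribution over actions, so it may also learn within the episode. For a kernel $P$, its risk and reward are
\begin{equation*}
S^P_\pi=\mathds{P}^P_\pi[X_\tau\in U],\qquad J^P_\pi=\Ex^P_\pi\sum_{t=0}^{\tau-1}r(X_t,A_t).
\end{equation*}
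Given an estimated kernel $\hat P$ and half-widths $\epsilon_{xay}\geq0$, the \textit{confidence set} $G$ consists of all kernels $P$ such that
\begin{equation*}
|P(x,a,y)-\hat P(x,a,y)|\leq\epsilon_{xay}\quad\text{for all }x,a,y.
\end{equation*}
Its \textit{radius} is $\epsilon=\max_{x,a}\sum_y\epsilon_{xay}$. All numerical data are rational and are written in binary.

\begin{assum}\label{as_T}
A number $T\geq1$ is given such that, from every state, for every policy and every $P\in G$, we have $\Ex\,\tau\leq T$ and the expected total reward is at most $1$.
\end{assum}

The bound on the reward is a normalization. We call an instance \textit{acyclic} if the transitions allowed by $G$ form no cycle in $H$. In that case $\tau\leq|H|$ surely.

\begin{defn}[Safe Policy]
A policy $\pi$ is \textit{safe} if $S_\pi:=\max_{P\in G}S^P_\pi\leq p$. It is a \textit{baseline with margin} $\chi>0$ if $S_\pi\leq p-\chi$.
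\end{defn}

The \textit{nominal}, \textit{pessimistic} and \textit{optimistic} criteria define $J_\pi$ to be, respectively,
\begin{equation*}
J^{\hat P}_\pi,\qquad \min_{P\in G}J^P_\pi,\qquad \max_{P\in G}J^P_\pi .
\end{equation*}

\noindent\textbf{Problem $\mathcal{P}$:} Find $\OPT=\max\{J_\pi:\ S_\pi\leq p\}$. The \textit{decision version} asks, for a given $v$, whether some safe policy has $J_\pi\geq v$.

The LP of \cite{source} is a conservative surrogate for the optimistic version. An exploration bonus can be included in $r$ under any of the criteria.

We use two standard facts. First, by Markov's inequality, ignoring everything after step $D$ lowers $S^P_\pi$ and $J^P_\pi$ by at most $T/D$. Both are thus jointly continuous in $(\pi,P)$, where the policies form a compact product of simplices. In particular, the extrema above are attained whenever a safe policy exists. Second, drawing one of finitely many policies at time $0$ is equivalent to a single policy, for all kernels at once, and it averages $S^P$ and $J^P$.

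\section{Least Conservative Safe Policy Design} \label{sec_main}
We first explain how a constraint couples the rows of the kernel. We then treat exact design, and finally approximation.

\subsection{Coupling Through a Safety Constraint:}
The following auxiliary model allows one unknown parameter to appear in many places.

\begin{defn}[Program]
A \textit{program} has finitely many states, including an initial state and some \textit{exits}. At a state that is not an exit, a policy chooses one of finitely many \textit{moves}. Move $j$ draws a fresh outcome $b$ from a \textit{source} $i(j)$ and leads to the state $\nx(j,b)$. Several moves may use the same source. A source either has a known rational law with full support, or is a coin whose probability of heads is an unknown number in $[\frac12-\rho,\frac12+\rho]$, where $0<\rho<\frac12$.
\end{defn}

A program is \textit{layered} if every move leads to the next layer, every source is used in one layer only, and all exits lie in the last layer. Let $\vartheta$ collect the unknown probabilities. For a policy $\sigma$ and an exit $k$, put
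\begin{equation*}
Z_k(\sigma,\vartheta)=\sum_{t\geq 0}4^{-t}\,\mathds{P}^{\vartheta}_{\sigma}[\text{exit $k$ is reached at move $t$}].
\end{equation*}
Given a program and a rational matrix $A$, the \textit{identity problem} asks whether some $\sigma$ satisfies $AZ(\sigma,\vartheta)=0$ for all $\vartheta$.

In an interval MDP, an unknown coin has to occupy a single row. Once the process enters that row, the state no longer records which move led there. We therefore ask the policy to report the move afterwards. We choose the intervals so that any false report worsens the trade-off between reward and risk, in the manner of a proper scoring rule \cite{savage}.

\begin{prop}\label{prop_embed}
Fix one of the three criteria and a rational $\kappa\in(0,1/100]$. The identity problem with $\rho\leq\kappa$ reduces in polynomial time to the decision version of Problem $\mathcal{P}$ with $T=6$ and $\epsilon\leq8\kappa$. Layered programs give acyclic instances. Under the nominal and optimistic criteria, the reward is the probability of reaching $E$.
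\end{prop}

\begin{proof}
\textit{Step 1: Tests.} Let $A$ have $L$ rows, and scale its entries into $[-1,1]$. For each row $d$, create a source with outcomes $\pm1$ and unknown mean $\phi_d\in[-\zeta,\zeta]$. Extend the program by two moves after each exit $k$. The first draws a row $d$ uniformly. The second, a \textit{test move}, draws $b$ from source $d$ and ends in a \textit{leaf} of value $f=A_{dk}b$. Write $\theta=(\vartheta,\phi)$, number all the moves $1,\dots,m$, and set
\begin{equation*}
\alpha=1+\frac{\kappa}{3m},\quad \beta=1-\frac1\alpha,\quad \zeta=\frac\beta4,\quad \eta=\frac{\beta^2}{8}.
\end{equation*}
Let $\varsigma=1$ for the pessimistic criterion and $\varsigma=-1$ otherwise.

\textit{Step 2: The MDP.} Its taboo states are the states of the extended program, the sources $i$, and the pairs $(i,b)$ of a source and an outcome. State $i$ has one action, which leads to $(i,b)$ according to the law of the source. The intervals of this row are those of the source.

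Every other row is a \textit{gate}: it leads to $U$, to $E$, or to one designated next state. We specify a gate by two laws $P^+$ and $P^-$. They continue with probabilities $c^\pm$, enter $U$ with probabilities $u^\pm$, and otherwise enter $E$.
\begin{itemize}
\item At a program state, the actions are its moves. Action $j$ continues to $i(j)$, with
\begin{equation*}
c^+=\tfrac12\alpha^{2j},\quad c^-=\tfrac12\alpha^{\varsigma j},\quad u^\pm=0.
\end{equation*}
\item At $(i,b)$, the actions are the moves $j'$ with $i(j')=i$. We call them \textit{reports}. Report $j'$ continues to $\nx(j',b)$, with
\begin{align*}
c^+&=\tfrac12\alpha^{-2j'}, & u^+&=6\kappa c^+,\\
c^-&=\tfrac12\alpha^{-\varsigma j'}, & u^-&=3\kappa c^-.
\end{align*}
\item A leaf of value $f$ has one action, with $c^\pm=0$, $u^+=2\kappa(1+\eta f)$ and $u^-=\kappa$.
\end{itemize}
Since $\alpha^{3m}\leq1+2\kappa$ and $(1+2\kappa)(1+3\kappa)\leq1+6\kappa$, every gate satisfies
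\begin{equation}\label{eq_gate}
u^-\leq u^+,\qquad c^-+u^-\leq c^++u^+\leq1 .
\end{equation}
For the nominal criterion, center the intervals of a gate at $P^-$, with half-widths $|P^+-P^-|$. For the other criteria, take the intervals with endpoints $P^-$ and $P^+$. Finally, insert a state with reward $1$ just before $E$ if $\varsigma=-1$, and just before $U$ if $\varsigma=1$. All other rewards are zero. Put $p=2\kappa$. Put $v=1-\kappa$ if $\varsigma=-1$, and $v=\kappa$ if $\varsigma=1$.

We have $|c^+-c^-|\leq\kappa$ and $u^+\leq3\kappa$, so $\epsilon\leq8\kappa$. Under any $P\in G$, a gate continues with probability at most $0.52$, and it is preceded by at most one source step. Hence $\Ex\,\tau\leq2/0.48+1\leq6$. If the program is layered, every report leads to the next layer, so the instance is acyclic.

\textit{Step 3: Extreme kernels.} Fix $\pi$ and $\theta$. Let $S^\pm_\theta$ be the risk when the sources follow $\theta$ and all gates follow $P^\pm$. If the risk after continuing is $V\in[0,1]$, then a gate with law $P$ has risk
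\begin{equation*}
V+P(U)(1-V)-P(E)V .
\end{equation*}
By \eqref{eq_gate}, this is maximized over the intervals by $P^+$. So the conditional risk under $P^+$, as a function of the history, is a bounded supermartingale under any $P\in G$ with the same $\theta$. It follows that $S_\pi=\max_\theta S^+_\theta$.

For the pessimistic and optimistic criteria, the same argument gives $\min_{P}S^P_\pi=\min_\theta S^-_\theta$. For the nominal criterion, the gates of $\hat P$ follow $P^-$. In all three cases, therefore, $J_\pi\geq v$ implies
\begin{equation}\label{eq_rew}
\varsigma\,(S^-_{\tilde\theta}-\kappa)\geq0\quad\text{for some }\tilde\theta .
\end{equation}
Conversely, if $S^-_\theta=\kappa$ for all $\theta$, then $J_\pi=v$.

Let $\Ex_\theta$ refer to the process in which $\pi$ is run with every gate continuing, until a leaf is reached. Let $j_t$ and $j'_t$ be the move and the report of round $t$, and let $\nu\leq\infty$ be the number of rounds. Put $\ell_0=1$ and $\ell_t=\ell_{t-1}\alpha^{j_t-j'_t}$, with $\ell_t=\ell_\nu$ for $t>\nu$. The gates of the first $t\leq\nu$ rounds are all passed with probability $4^{-t}\ell_t^2$ under $P^+$, and $4^{-t}\ell_t^{\varsigma}$ under $P^-$. Let $w_t=3\cdot4^{-t}$, so that $\sum_{t>\nu}w_t=4^{-\nu}$. Adding up the risks of the gates gives
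\begin{equation}\label{eq_S}
\begin{split}
S^+_\theta&=2\kappa\,\Ex_\theta\Big[\sum_{t\geq1}w_t\ell_t^2+\eta\,4^{-\nu}\ell_\nu^2f\Big],\\
S^-_\theta&=\kappa\,\Ex_\theta\sum_{t\geq1}w_t\ell_t^{\varsigma}.
\end{split}
\end{equation}
The term containing $f$ is zero if $\nu=\infty$. The series converge because $\ell_t^{\pm2}\leq(1+2\kappa)^t$.

\textit{Step 4: Truthful policies.} Call $\pi$ \textit{truthful} if almost surely $j'_t=j_t$ in every round. This property does not depend on $\theta$, because the sources have full support. Truthful policies correspond to policies $\sigma$ of the program. For them, \eqref{eq_S} becomes
\begin{equation*}
S^-_\theta=\kappa,\qquad S^+_\theta=p\Big(1+\frac{\eta}{16L}\,\phi^\top AZ(\sigma,\vartheta)\Big).
\end{equation*}
The vector $\phi$ ranges over a neighborhood of $0$. Thus a truthful policy has reward $v$, and it is safe exactly when $AZ(\sigma,\vartheta)=0$ for all $\vartheta$.

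\textit{Step 5: Every solution is truthful.} Let $\pi$ be safe, with $J_\pi\geq v$. Take $\tilde\theta=(\vartheta,\tilde\phi)$ from \eqref{eq_rew}, and put $\theta=(\vartheta,0)$. Then
\begin{equation}\label{eq_Lambda}
\Lambda:=\Big(\frac{S^+_\theta}{2\kappa}-1\Big)-2\varsigma\Big(\frac{S^-_{\tilde\theta}}{\kappa}-1\Big)\leq0 .
\end{equation}
Whatever the reports are, a run contains at most one test move. So the likelihood ratio $R$ of $\tilde\theta$ to $\theta$ lies in $[1-\zeta,1+\zeta]$. By \eqref{eq_S},
\begin{equation*}
\Lambda=\Ex_\theta\sum_{t\geq1}w_t\psi(\ell_t)+\eta\,\Ex_\theta[4^{-\nu}\ell_\nu^2f],
\end{equation*}
where $\psi(\ell)=\ell^2-1-2\varsigma R(\ell^\varsigma-1)$.

For $\varsigma=1$ we have $\psi(\ell)=(\ell-1)(\ell+1-2R)$. For $\varsigma=-1$ the function is larger by $2R(\ell-1)^2/\ell$. If $\ell\neq1$ is an integer power of $\alpha$, then $|\ell-1|\geq\beta\max(1,\ell)$. Consequently,
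\begin{equation*}
\psi(\ell_t)\geq(\ell_t-1)^2-2\zeta|\ell_t-1|\geq\tfrac12\beta^2M_t,
\end{equation*}
where $M_t=\max(1,\ell_t^2)\,\ind\{\ell_t\neq1\}$.

To bound the other term, let $f^\circ$ be the value of the leaf that a true report in round $\nu$ would have reached. Under $\theta$ the outcome of a test is a fair sign, so $\Ex_\theta[4^{-\nu}f^\circ]=0$. If $\ell_{\nu-1}=\ell_\nu=1$, then the last report is true and $\ell_\nu^2f=f^\circ$. Otherwise,
\begin{equation*}
|\ell_\nu^2f-f^\circ|\leq1+\ell_\nu^2\leq2(M_{\nu-1}+M_\nu).
\end{equation*}
Since $4^{-\nu}\leq w_\nu\leq w_{\nu-1}$, we obtain
\begin{equation*}
\Lambda\geq\Big(\frac{\beta^2}{2}-2\eta\Big)\sum_{t\geq1}w_t\Ex_\theta M_t=\frac{\beta^2}{4}\sum_{t\geq1}w_t\Ex_\theta M_t .
\end{equation*}
Together with \eqref{eq_Lambda}, this gives $\ell_t=1$ for all $t$, almost surely. Hence $\pi$ is truthful, and Step 4 completes the proof.
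\end{proof}

\subsection{Exact Policy Design:}
An identity in $\vartheta$ imposes one linear equation for each monomial. We use the exponents of a monomial as counters. Linear equations over polynomials with nonnegative coefficients are a known source of undecidability \cite{narendran}; we give a direct argument suited to programs. Below, every move that does not toss an unknown coin has its own known source.

\begin{thm}\label{thm_undec}
Under each of the three criteria, the decision version of Problem $\mathcal{P}$ is undecidable. More precisely, it is co-r.e.-complete. For every fixed $\epsilon_0>0$, this remains true on instances with $T=6$ and $\epsilon\leq\epsilon_0$.
\end{thm}

\begin{proof}
It is r.e.-complete to decide whether a deterministic two-counter machine halts from $c_0=(q_0,(0,0))$ \cite{minsky}. We describe the machine by finitely many rules. Rule $e$ has control states $q_e^\pm$, offsets $d_e^\pm\in\{(0,0),(1,0),(0,1)\}$ and a set $I_e\subseteq\{1,2\}$. For every $n\in\mathds{N}^2$ supported on $I_e$, the pair $(e,n)$ leads from $(q_e^-,n+d_e^-)$ to $(q_e^+,n+d_e^+)$. An increment has $d_e^+\neq0$, a decrement has $d_e^-\neq0$, and the zero branch of a test omits the tested counter from $I_e$. Exactly one pair leaves each non-halting configuration, and none leaves a halting configuration.

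Our program has two unknown coins. Its first move leads, with equal probabilities, to an exit called $\mathrm{init}$ or to a state where the policy spends one move choosing a rule $e$. The policy may then toss the coins in $I_e$ as often as it likes. Any tails leads to an exit called $\mathrm{fail}$. In place of a toss, the policy may \textit{submit}. This move draws a fair sign $\pm$. The coin indicated by $d_e^\pm$, if there is one, is then tossed once more. Unless it shows tails, the program ends in the exit $(e,\pm)$.

Let $\mu(e,n)$ be the probability that the policy, when asked for a rule and shown only heads, chooses $e$ and submits after exactly $n_1$ and $n_2$ tosses of the two coins. Then $\mu$ is a sub-probability measure on the admissible pairs, and every probability measure on them arises from some policy. With $z=\vartheta/4$,
\begin{equation*}
Z_{\mathrm{init}}=\frac18,\qquad Z_{(e,\pm)}=\frac1{256}\sum_n\mu(e,n)\,z^{n+d_e^\pm}.
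\end{equation*}
For each control state $q$, impose the identity
\begin{equation*}
\sum_{e:\,q_e^-=q}Z_{(e,-)}=\frac12\sum_{e:\,q_e^+=q}Z_{(e,+)}+\frac{\ind\{q=q_0\}}{64}Z_{\mathrm{init}} .
\end{equation*}
These power series converge on the open unit polydisc. They agree on an open box only if their coefficients agree. So the identities say that, for every configuration $c$,
\begin{equation}\label{eq_flow}
\mathrm{out}(c)=\tfrac12\,\mathrm{in}(c)+\tfrac12\ind\{c=c_0\},
\end{equation}
where $\mathrm{out}(c)$ and $\mathrm{in}(c)$ are the $\mu$-masses of the pairs leaving and entering $c$.

If the machine runs forever, give mass $2^{-t-1}$ to the pair used at step $t\geq0$, adding the masses of repeated pairs. This solves \eqref{eq_flow}. Conversely, \eqref{eq_flow} gives $\mathrm{out}(c_0)>0$. Moreover, $\mathrm{out}(c)>0$ implies that $c$ has a successor $c'$ and that $\mathrm{out}(c')>0$. So the machine never halts. Proposition \ref{prop_embed}, with $\rho=\kappa$ small enough, gives the hardness.

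For membership, consider for each $D$ the problem truncated after $D$ steps, with thresholds $p$ and $v-T/D$. It is a first-order sentence over the reals and is thus decidable \cite{tarski}. By the compactness and continuity noted in Section \ref{sec_problem}, the instance is positive exactly when all these sentences are true.
\end{proof}

A bounded stopping time restores decidability. For the lower bound in that case, we use unknown functions that may depend on only some of the variables, as in the dependency quantifiers of \cite{pr}.

\begin{thm}\label{thm_exp}
Under each of the three criteria, the decision version of Problem $\mathcal{P}$ is EXP-complete on acyclic instances. For every fixed $\epsilon_0>0$, this remains true with $T=6$ and $\epsilon\leq\epsilon_0$.
\end{thm}

\begin{proof}
\textit{Upper bound.} A trajectory uses each row at most once, so $S^P_\pi$ and $J^P_\pi$ are affine in each row of $P$. Their extrema are therefore attained at vertices of $G$. There are at most exponentially many vertices, each of polynomial bit-length. Represent a policy by the products of its action probabilities along the histories. These variables range over a polytope given by flow equations, and $S^P_\pi$ and $J^P_\pi$ are linear in them. We obtain an LP of exponential size. For the optimistic criterion, we solve one such LP for each vertex.

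\textit{Lower bound.} Acceptance by an alternating Turing machine in polynomial space is EXP-complete \cite{cks}, and so is its complement. Write a configuration as $(q,h,w)$, with state $q$, head position $h$ and tape $w\in\{0,1\}^N$. We may assume that every non-final configuration has two successors.

Introduce unknown functions $F_{q,h}$ and $Y_{q,h,a,i}$ from $\{0,1\}^N$ to $[0,1]$, for $a\in\{0,1\}$ and $i\in\{1,2\}$. The function $Y_{q,h,a,i}$ may not depend on $w_h$. If the $i$-th transition from state $q$, reading $a$ at position $h$, writes $a'$ and moves to $(q',h')$, require for all $w$ that
\begin{equation*}
Y_{q,h,a,i}\geq F_{q',h'}-\ind\{w_h\neq a'\}.
\end{equation*}
For existential and universal $q$, respectively, require
\begin{align*}
F_{q,h}&\geq Y_{q,h,a,i}-\ind\{w_h\neq a\},\qquad i=1,2,\\
F_{q,h}&\geq Y_{q,h,a,1}+Y_{q,h,a,2}-1-\ind\{w_h\neq a\}.
\end{align*}
For a final accepting state $q$, require $F_{q,h}\geq1$. For the initial configuration $(q_0,1,w^0)$, require $F_{q_0,1}\leq\sum_h\ind\{w_h\neq w^0_h\}$.

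By induction, any solution has $F=1$ at every configuration from which the machine accepts. So there is no solution if the input is accepted. Otherwise, we get a solution by letting $F$ be the indicator of those configurations, and letting $Y_{q,h,a,i}(w)$ be $F_{q',h'}$ evaluated at $w$ with $w_h$ replaced by $a'$. Each inequality has slack at most $N+3$. It thus becomes an equation with the help of one more $[0,1]$-valued unknown function, multiplied by $N+3$. These equations are linear in polynomially many \textit{terms}: the unknown functions, the coordinates $w_h$ and the constant $1$.

The program draws a term uniformly and then makes $N$ moves. Move $h$ tosses the unknown coin $h$ to obtain $w_h$. It is replaced by an idle move if the term is a function that may not depend on $w_h$. A last move outputs a bit. The policy chooses this bit if the term is an unknown function. Otherwise the bit is the value of the term, which the state has stored. The exit records the term and the bit. This program is layered, and for every term $g$,
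\begin{equation*}
Z_{(g,1)}=C\sum_{w}g(w)\prod_{h}\vartheta_h^{w_h}(1-\vartheta_h)^{1-w_h}.
\end{equation*}
Here $C>0$ does not depend on the term, and $g(w)$ is the probability of the output $1$. The $2^N$ products are linearly independent on any open box. Hence a linear identity among the $Z_{(g,1)}$ holds exactly when the same equation among the terms holds for every $w$. Proposition \ref{prop_embed} completes the reduction.
\end{proof}

\subsection{Second-Order Safe Algorithm (Algorithm 1):}
We now turn to approximation. Put $\omega=T^2\epsilon^2$. The algorithm rests on two observations. Up to an error $\omega$, risk and reward are affine in the kernel, so nature gains little by randomizing over kernels. Also, against one kernel for the risk and one for the reward, a policy only needs to remember a likelihood ratio.

\begin{lem}\label{lem_lin}
For every policy $\pi$ there are affine functions $\bar S^P_\pi$ and $\bar J^P_\pi$ of $P-\hat P$ such that, for all $P\in G$,
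\begin{equation*}
|S^P_\pi-\bar S^P_\pi|\leq\omega,\qquad |J^P_\pi-\bar J^P_\pi|\leq\omega .
\end{equation*}
Their constant terms lie in $[0,1]$, and their other coefficients lie in $[0,T]$. For a finite-memory policy, they can be computed in polynomial time. Moreover, $|J^P_\pi-J^{\hat P}_\pi|\leq T\epsilon$.
\end{lem}

\begin{proof}
Let an array $Q$ act on bounded functions of histories by
\begin{equation*}
(Qg)(h)=\sum_{a,y}\pi(a|h)\,Q(x,a,y)\,g(hay)
\end{equation*}
if $h$ ends in $x\in H$, and by $(Qg)(h)=0$ if $h$ has stopped. By Assumption \ref{as_T}, $N_P=(I-P)^{-1}=\sum_{t\geq0}P^t$ exists. If $g$ vanishes on stopped histories, then $\|N_Pg\|_\infty\leq T\|g\|_\infty$. With $\Delta=P-\hat P$, the operators $N_P\Delta$ and $N_{\hat P}\Delta$ therefore have norm at most $T\epsilon$.

The conditional risk and the conditional remaining reward both have the form $V_P=N_Pg$, with $g$ independent of $P$ and $0\leq V_P\leq1$. The resolvent identity gives
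\begin{align*}
V_P&=V_{\hat P}+N_P\Delta V_{\hat P}\\
&=V_{\hat P}+N_{\hat P}\Delta V_{\hat P}+(N_P\Delta)(N_{\hat P}\Delta)V_{\hat P}.
\end{align*}
The first line proves the last claim. In the second line, the last term has norm at most $\omega$. The other two terms, evaluated at $\bar x$, define the affine function. The coefficient of $\Delta(x,a,y)$ is nonnegative and is at most the expected number of visits to $(x,a)$ under $\hat P$. For a finite-memory policy, these quantities solve linear systems indexed by state and memory.
\end{proof}

The next problem is an MDP with two environments, a model studied in \cite{rs}.

\begin{lem}\label{lem_br}
Given $P,P'\in G$, $\lambda\in[0,1]$ and $\xi\in(0,1)$, one can compute a finite-memory policy that minimizes $\lambda S^P_\pi-(1-\lambda)J^{P'}_\pi$ over all policies up to an error $\xi$. The running time is polynomial in the input size, $T$ and $1/\xi$.
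\end{lem}

\begin{proof}
Truncate after $D=\lceil4T/\xi\rceil$ steps, and let $\gamma=\xi/(4D)$. Wherever $P$ and $P'$ are both positive, round $P$ down to the nearest number of the form $P'(1+\gamma)^k$, $k\in\mathds{Z}$. Call the resulting array $\tilde P$. Every path of length at most $D$ keeps at least a fraction $1-D\gamma$ of its weight. So truncation and rounding together change the objective of any policy by at most $\xi/2$.

Attach to a history the pair of its path weights under $\tilde P$ and $P'$. In the modified problem, the optimal remaining contribution depends only on the time, the state and this pair, and it is positively homogeneous in the pair. Up to scaling, the pair is $(0,0)$, $(1,0)$, $(0,1)$ or $((1+\gamma)^k,1)$. Here $|k|=O(DB/\gamma)$, where $B$ is the bit-length of the data. Backward induction over these polynomially many classes solves the modified problem exactly. The resulting policy stores the time and the class, and uses fixed actions after step $D$. Its error in the original problem is at most $\xi$.
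\end{proof}

We combine the lemmas through the standard scheme of playing a no-regret learner against best responses \cite{fs}. Let $G'=G$ for the pessimistic criterion, and $G'=\{\hat P\}$ otherwise. Let $\mathcal{U}\subseteq[-1,1]^n$ be the set of all vectors
\begin{equation*}
u=\big(\lambda,\ \lambda(P-\hat P),\ (1-\lambda)(P'-\hat P)\big)
\end{equation*}
with $\lambda\in[0,1]$, $P\in G$ and $P'\in G'$. This is a polytope. Its inequalities are those of $G$ multiplied by $\lambda$ and those of $G'$ multiplied by $1-\lambda$. A kernel that $u$ does not determine is taken to be $\hat P$. For a target reward $v$, define
\begin{equation*}
\Psi_\pi(u)=\lambda(S^P_\pi-p)+(1-\lambda)(v-J^{P'}_\pi).
\end{equation*}
Define $\Phi_\pi(u)$ in the same way, with $\bar S$ and $\bar J$. Then $\Phi_\pi$ is affine in $u$, its partial derivatives are at most $2T$ in absolute value, and $|\Phi_\pi-\Psi_\pi|\leq\omega$.

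\begin{algorithm}
\caption{: Second-order safe policy design}
\begin{algorithmic}[1]
\State \textbf{Input:} An instance, a baseline $\pi^S$ with margin $\chi$, an accuracy $\xi\in(0,1)$
\State \textbf{Initialize:} $\delta=2\omega+2\xi$, and a sufficiently large perfect square $K=O((nT/\xi)^2)$
\For{$v\in\{0,\xi,2\xi,\dots\}\cap[0,1]$}
\State Set $g\leftarrow0$
\For{$k=1,\dots,K$}
\State Project $g/(T\sqrt K)$ onto $\mathcal{U}$ to get $u_k$
\State Compute $\pi_k$ from $u_k$ by Lemma \ref{lem_br}
\State Add $\nabla\Phi_{\pi_k}$, rounded to multiples of $\frac{\xi}{4n}$, to $g$
\EndFor
\State Accept $v$ if $\max_{u\in\mathcal{U}}\frac1K\sum_k\Phi_{\pi_k}(u)\leq\omega+2\xi$
\EndFor
\State Take the largest accepted $v$ and its policies $\pi_1,\dots,\pi_K$
\State \textbf{Return} $\underline v=v-\delta-\delta/\chi$, and the policy that follows $\pi^S$ with probability $\delta/(\delta+\chi)$ and otherwise follows a uniformly drawn $\pi_k$
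\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm_alg}
Algorithm 1 runs in time polynomial in the input size, $T$ and $1/\xi$. The policy $\pi$ that it returns is safe. Under the nominal and pessimistic criteria,
\begin{equation*}
\OPT\geq J_\pi\geq\underline v\geq\OPT-\frac{5(T^2\epsilon^2+\xi)}{\chi}.
\end{equation*}
Under the optimistic criterion, the same holds with a further $T\epsilon$ subtracted from the last expression.
\end{thm}

\begin{proof}
The points $u_k$ are the iterates of gradient ascent with lazy Euclidean projection. For any linear gains of norm $O(T\sqrt n)$ on a convex subset of $[-1,1]^n$, this method has regret $O(nT\sqrt K)$ with the stated step size \cite{zinkevich}. Rounding the gradients adds at most $K\xi/2$. By the choice of $K$,
\begin{equation}\label{eq_regret}
\max_{u\in\mathcal{U}}\frac1K\sum_k\Phi_{\pi_k}(u)\leq\frac1K\sum_k\Phi_{\pi_k}(u_k)+\xi .
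\end{equation}
Projection onto a rational polytope takes polynomial time \cite{ktk}. Because of the rounding, all $u_k$ have polynomial bit-length. The acceptance test is an LP. This proves the bound on the running time.

Consider the nominal or the pessimistic criterion, and let $v\leq\OPT$. An optimal policy has $\Psi\leq0$ on $\mathcal{U}$. Hence $\Psi_{\pi_k}(u_k)\leq\xi$ and $\Phi_{\pi_k}(u_k)\leq\omega+\xi$. By \eqref{eq_regret}, $v$ is accepted. So the largest accepted value is at least $\OPT-\xi$.

For any accepted $v$, the uniform mixture of the $\pi_k$ has $\Psi\leq\delta$ on $\mathcal{U}$. Taking $\lambda=1$ and $\lambda=0$, we see that its worst risk is at most $p+\delta$ and its reward is at least $v-\delta$. After mixing with the baseline, the risk under any $P\in G$ is at most
\begin{equation*}
\frac{\chi(p+\delta)+\delta(p-\chi)}{\delta+\chi}=p .
\end{equation*}
The reward drops by at most $\delta/\chi$, so $J_\pi\geq\underline v$. Since $\chi\leq1$, we have $\OPT-\underline v\leq\xi+\delta+\delta/\chi\leq5(\omega+\xi)/\chi$.

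For the optimistic criterion, the algorithm solves the nominal problem. By Lemma \ref{lem_lin}, the optimistic reward of any policy exceeds its nominal reward by an amount in $[0,T\epsilon]$.
\end{proof}

\begin{rem}
Algorithm 1 can replace the tightened LP in an episodic learning scheme, provided Assumption \ref{as_T} and the baseline margin hold on the confidence sets. On the event that these sets contain the true kernel, every episode is then $p$-safe.
\end{rem}

\subsection{Matching Lower Bounds:}
Let $\mc$ be the largest fraction of the edges of a graph that lie in a cut. There is an absolute constant $\delta_0>0$ such that, given a graph and a rational $c\in[0,1]$, it is NP-hard to distinguish $\mc\leq c$ from $\mc\geq c+\delta_0$ \cite{hastad}. As in \cite{an}, we express a cut through a bilinear form in edge and vertex variables.

\begin{thm}\label{thm_hard}
There are absolute constants $c_1,\epsilon_1>0$ with the following property. Fix any rational $\epsilon\in(0,\epsilon_1]$. On instances with radius $\epsilon$, $\tau\leq6$ and a given baseline with margin $1/25$, it is NP-hard to approximate $\OPT$
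\begin{enumerate}[i)]
\item within $c_1\epsilon^2$, under the nominal or pessimistic criterion;
\item within $c_1\epsilon$, under the optimistic criterion.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Claim i).} Let $\epsilon\leq1/8$ and $\rho=\epsilon/8$. Take a graph with $m$ edges, oriented arbitrarily. Every edge and every vertex has a state that emits a sign with unknown mean in $[-\rho,\rho]$. Let $\theta$ collect these means. The process has six steps.
\begin{enumerate}
\item Draw an edge $e=(x,y)$ uniformly.
\item State $e$ emits a sign $b_e$.
\item Move to $(w,s)=(x,b_e)$ or to $(w,s)=(y,-b_e)$, with equal probabilities.
\item Continue to the state of vertex $w$ with a probability in $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$. Otherwise stop, in $E$ if $s=1$ and in $U$ if $s=-1$.
\item State $w$ emits a sign $b$.
\item At $(w,b)$, the policy chooses $s'=\pm1$. The process enters $U$ with probability $k(s',b)$, and $E$ otherwise.
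\end{enumerate}
The estimate $\hat P$ consists of the midpoints of the intervals, and
\begin{equation*}
k(s,b)=\frac{4-2s+sb}{10(1+\epsilon s)} .
\end{equation*}
Note that $k(-1,b)-k(1,b)\geq1/5$. The only reward is paid in step 6. It is $k(s',b)/(1-o\epsilon)\leq 1$, where $o=0$ for the nominal criterion and $o=1$ for the pessimistic one.

In step 4, the risk is largest when the process continues with probability $(1+\epsilon s)/2$. The reward is evaluated with the probability $(1-o\epsilon)/2$. The sign $s$ is fair for every $\theta$. Let $\Ex_\theta$ refer to the process that always continues in step 4. For a given $\theta$, the risk and the reward are then
\begin{align*}
S^\theta_\pi&=\tfrac{1+\epsilon}4+\tfrac12\Ex_\theta[(1+\epsilon s)k(s',b)],\\
J^\theta_\pi&=\tfrac12\Ex_\theta[k(s',b)].
\end{align*}

Let $\pi^\circ$ be the policy $s'=s$, and put $p_0=\frac{1+\epsilon}{4}+\frac15$. Then $S^\theta_{\pi^\circ}=p_0+\Ex_\theta[sb]/20$, where
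\begin{equation*}
\Ex_\theta[sb]=\frac1{2m}\sum_{e=(x,y)}\theta_e(\theta_x-\theta_y).
\end{equation*}
Maximizing over $\theta$ gives $S_{\pi^\circ}=p_0+\rho^2\mc/20$. Next,
\begin{equation*}
J^\theta_{\pi^\circ}=\frac{4+2\epsilon+\Ex_\theta[(s-\epsilon)b]}{20(1-\epsilon^2)} .
\end{equation*}
Since $|\Ex_\theta[s|w]|\leq\rho<\epsilon$, conditioning on $w$ gives $\Ex_\theta[(s-\epsilon)b]\geq-\rho\epsilon$. Equality holds when all vertex means equal $\rho$. Thus
\begin{equation*}
J_{\pi^\circ}=v_0:=\frac{4+2\epsilon-o\rho\epsilon}{20(1-\epsilon^2)},
\end{equation*}
which does not depend on the graph.

We now compare an arbitrary policy $\pi$ with $\pi^\circ$. A history $h=(e,b_e,w,b)$ has probability $Q_\theta(h)=(1+\theta_eb_e)(1+\theta_wb)/(8m)$. For any $\theta$ and $\tilde\theta$,
\begin{align*}
&(S^\theta_\pi-S^\theta_{\pi^\circ})-(J^{\tilde\theta}_\pi-J^{\tilde\theta}_{\pi^\circ})\\
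&\quad=\tfrac12\sum_h\big[(1+\epsilon s)Q_\theta(h)-Q_{\tilde\theta}(h)\big]\,d(h),
\end{align*}
where $d(h)=\Ex[k(s',b)\,|\,h]-k(s,b)$. The ratio of $Q_\theta$ and $Q_{\tilde\theta}$, in either order, is at most $(\frac{1+\rho}{1-\rho})^2\leq1+\epsilon$. So both factors of a summand are nonnegative if $s=1$, and both are nonpositive if $s=-1$. The sum is therefore nonnegative. Let $\theta$ maximize $S^\theta_{\pi^\circ}$. Let $\tilde\theta$ be $0$ in the nominal case, and a minimizer of $J^{\tilde\theta}_{\pi^\circ}$ in the pessimistic case. We obtain
\begin{equation}\label{eq_cut}
S_\pi-J_\pi\geq p_0+\rho^2\mc/20-v_0\quad\text{for all }\pi .
\end{equation}

Put $p=p_0+\rho^2c/20$. If $\mc\leq c$, then $\pi^\circ$ is safe and $\OPT\geq v_0$. If $\mc\geq c+\delta_0$, then \eqref{eq_cut} gives $\OPT\leq v_0-\delta_0\epsilon^2/1280$. Finally, the policy $s'=1$ has worst risk at most $S_{\pi^\circ}-(1-\epsilon)/20\leq p-1/25$, so it is a baseline.

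\textit{Claim ii).} Let $\rho=\epsilon/2$ and $p=1/2$. Replace each edge by two opposite arcs, and let $m$ be the number of arcs. The process starts by moving to a state $D_0$ with probability $1/2$, and otherwise to a uniformly drawn arc $e=(x,y)$. The remaining transitions are as follows.
\begin{itemize}
\item State $e$ leads to $(e,x)$ with probability $(1+\theta_e)/2$, where $\theta_e\in[0,\rho]$, and otherwise to $(e,y)$.
\item State $(e,x)$ leads to $x$ or $E$, and state $(e,y)$ leads to $y$ or $U$, with equal probabilities.
\item A vertex $w$ leads to a state $D_1$ with probability $1-\theta_w$, where $\theta_w\in[0,2\rho]$. Otherwise it leads to a state that pays $1/2$ and enters $E$.
\item At $D_i$, the policy either enters $E$ with reward $0$, or enters $U$ with reward $1+i\rho$.
\end{itemize}
The risk from $(e,y)$ is at least $1/2$, and the risk from $(e,x)$ is at most $1/2$. Hence $\theta=0$ maximizes the risk of every policy. Always choosing $E$ gives risk $1/8$, so this policy is a baseline.

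The risk incurred outside $D_0$ lies in $[1/8,3/8]$. The choice at $D_0$ can thus always make the constraint tight, and it does not affect $J^\theta_\pi-S^0_\pi$. Therefore,
\begin{equation*}
\OPT=p+\max_{\theta,\pi}\,(J^\theta_\pi-S^0_\pi).
\end{equation*}
This expression is affine in each coordinate of $\theta$. We may thus take $\theta_e=\rho z_e$ and $\theta_w=2\rho(1-z_w)$, with binary $z$.

Consider the route through an arc $e$ and its endpoint $w$. After optimizing the choice at $D_1$, its contribution is $1/(8m)$ times
\begin{equation*}
\big[(1\pm\theta_e)(1-\theta_w)(1+\rho)-1\big]_++\tfrac12(1\pm\theta_e)\theta_w,
\end{equation*}
with the upper sign for $w=x$. This equals $\rho(1\pm z_ez_w)+O(\rho^2)$, with an absolute constant. The two routes through $e$ add up to $\rho(2+z_e(z_x-z_y))+O(\rho^2)$. Maximizing over $z$, and subtracting the risk $1/8$ of the states $(e,y)$, gives
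\begin{equation*}
\OPT=\frac38+\frac\rho8\Big(2+\frac{\mc}2\Big)+O(\rho^2).
\end{equation*}
For $\epsilon_1$ small enough, the two cases of the cut problem differ by at least $\delta_0\rho/32$. Halving all rewards makes Assumption \ref{as_T} hold and preserves a gap of order $\epsilon$.
\end{proof}

\begin{rem}
The nominal reward of a finite-memory policy can be computed in polynomial time. Under the nominal criterion, it is therefore also NP-hard to output a safe finite-memory policy that is within $c_1\epsilon^2$ of the optimum.
\end{rem}

\section{Illustrating Example} \label{sec_example}
Consider the MDP from claim i) of Theorem \ref{thm_hard} for a graph with one edge. Take the nominal criterion and $p=p_0+\rho^2/20$. By \eqref{eq_cut}, the policy $\pi^\circ$, which remembers one bit, is optimal, and
\begin{equation*}
\OPT=\frac{4+2\epsilon}{20(1-\epsilon^2)} .
\end{equation*}

For a stationary policy, $s$ is independent of $(s',b)$ when $\theta=0$. Its worst risk is thus at least $\frac{1+\epsilon}4+J_\pi$. If it is safe, then $J_\pi\leq\frac15+\frac{\rho^2}{20}$, so it loses at least $\epsilon/10$. This applies to any method that extracts a stationary policy from an occupation measure, however the constraint is tightened.

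Now suppose that we plan against an adversary who may change the kernel along the trajectory. This adversary can give $b$ the mean $\rho s$, which raises the risk of $\pi^\circ$ to $p_0+\rho/20$. The likelihood ratios to $\theta=0$ lie in $[1-\rho,1+\rho]$, so the comparison that led to \eqref{eq_cut} still applies. Every policy that is safe against this adversary loses at least $(\rho-\rho^2)/20\geq\epsilon/170$.

For $\epsilon=0.1$, we have $p\approx0.475$ and $\OPT\approx0.21212$. The two approaches earn at most $0.20001$ and $0.21151$, respectively. The tightened constraint of \cite{source}, with these half-widths, charges every policy at least $\frac14+3\epsilon=0.55$ and is infeasible. As $\epsilon\to0$, the two losses above remain of order $\epsilon$, while Algorithm 1 with $\xi=\epsilon^2$ loses $O(\epsilon^2)$.

\section{Conclusion and Future Work} \label{sec_concl}
We have determined how well one can compute the best policy that an interval confidence set certifies as $p$-safe. The exact problem is undecidable, and it is EXP-complete when the stopping time is bounded. For fixed $T$ and $\chi$, and unless $\mathrm{P}=\mathrm{NP}$, the best error attainable in polynomial time has order $\epsilon^2$ for nominal and pessimistic reward, and order $\epsilon$ for optimistic reward.

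Three questions remain. Our lower bounds choose the half-widths freely, with some equal to zero, and we have not shown that a particular concentration inequality produces hard instances. We have not determined the optimal dependence on $T$ and $\chi$. Finally, we have not analyzed the regret of a learning scheme that calls Algorithm 1 in every episode.

\end{document}
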